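# Minimax Rates for Principal Component Adjustment in Gaussian Partially Linear Models with a Sparse Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A biased submodel can be corrected by adding principal components of the omitted covariates. In high dimensions these components must be estimated, for instance by thresholding the sample covariance matrix. We determine, up to logarithmic factors, the best accuracy that any method can then achieve. The model is Gaussian and well conditioned, with one coefficient of interest and $q=n^{1+2t}$ nuisance covariates, $0\le t\le 1/2$. Their covariance matrix has at most $n^a$ nonzero entries per row, $0<a<1/2$. Of the two bounded nuisance regression vectors, neither ($\nu=0$), that of the treatment ($\nu=1$), or both ($\nu=2$) are assumed to lie in a leading eigenspace. This space is separated by a spectral gap, and its dimension is fixed and large enough in terms of $a$. The minimax root mean square error has exponent
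$$\max_{m=0,1,2,\ldots}\ \min\{(m+\nu)(1/2-a),\ 1/2-mt\}.$$
For $t>0$, root-$n$ estimation is therefore impossible when $\nu=1$, while for $\nu=2$ its threshold is $n^{1/4}$ nonzero entries per row.

## 1. Introduction

We study the partially linear model
$$Y=\beta X+\gamma^TZ+f(U)+\varepsilon,\qquad X=\delta^TZ+g(U)+e, \tag{1}$$
from $n$ independent observations of $(Y,X,Z,U)$. The treatment $X$ is scalar and $\beta$ is the parameter of interest. The nuisance covariate $Z\sim N(0,\Sigma)$ has dimension $q\ge n$, and $f,g$ are unknown functions. The vectors $\gamma$ and $\delta$ have bounded length but need not have any zero coordinates. The matrix $\Sigma$ is unknown and has at most $k$ nonzero entries in each row.

Omitting $Z$ biases the estimation of $\beta$. Zeng, Wang and Lin [1] remove the bias by restoring those principal components of $Z$ that are related to $(X,U)$. If these components are few and known, $\beta$ can be estimated at rate $n^{-1/2}$. For unknown sparse $\Sigma$ of dimension comparable with $n$, their Section 2.4 recommends computing the components from an estimator such as that of Cai and Liu [2], and states without proof that the resulting error is negligible. We ask how far this approach, or any replacement for it, can go.

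Thresholding estimates $\Sigma$ with operator norm error $k\sqrt{\log q/n}$ (Bickel and Levina [3]), and this is optimal (Cai and Zhou [4]). A lower bound for the whole matrix, however, does not give one for $\beta$. For the related problem of estimating a residual variance, Dicker [5] and Verzelen and Gassiat [6] obtain the plug-in bound $\sqrt q/n+\|\widehat\Sigma-\Sigma\|$. Lower bounds for unknown $\Sigma$ are given in [6] and by Kong and Valiant [7]. Lu [8] recently found the exact rate for a coefficient when $q/n$ is a constant above one. These lower bounds impose no sparsity on $\Sigma$. Bradic, Fan and Zhu [9] allow a dense $\gamma$ but require $\delta$ to have few nonzero coordinates. We know of no published lower bound that measures the cost of an unknown sparse $\Sigma$ in (1).

We find the minimax exponent for $n\le q\le n^2$ and $k=n^a$, $0<a<1/2$, with normal errors and a bounded spectrum. The result also covers the favorable case in which $\delta$, or both $\delta$ and $\gamma$, lie exactly in the span of $K$ leading eigenvectors separated from the rest by a constant gap. Here $K$ is fixed and exceeds an explicit bound depending only on $a$. Thresholding then recovers the relevant eigenspace consistently, and yet its error can cause a polynomial loss that no estimator avoids.

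The upper bound uses higher order bias correction, an idea we take from Robins et al. [10]; see also [7, 11]. The main contribution is the lower bound. It starts from a finite rank prior in the spirit of [6, 7], and adds two constructions. The first replaces a dense covariance matrix by an exactly sparse one, at the cost of adding only independent noise to the data. It combines moment matching [12] with Lindeberg's replacement method [13]. The second attaches a chain of expander blocks, which moves the regression vectors into a separated leading eigenspace.

Section 2 gives the estimator and the main results. Section 3 illustrates the rates, and Section 4 discusses their scope. Conditions and proofs are in the appendix.

## 2. Optimal Rate for the Parameter of Interest

Throughout, $a\in(0,1/2)$ and $K$ are fixed, $k=\lfloor n^a\rfloor$, and $n\le q\le n^2$. Let $\mathcal U$ be the span of the $K$ leading eigenvectors of $\Sigma$. We consider three nested classes, defined by the conditions in Appendix A.1.

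- $\Theta_0$ satisfies (C1)–(C3), with no assumption on the principal components.
- $\Theta_1$ also satisfies (C4): there is a spectral gap and $\delta\in\mathcal U$.
- $\Theta_2$ also satisfies (C5): $\gamma\in\mathcal U$.

The class $\Theta_1$ corresponds to the adjusted model of [1] with at most $K$ components. Write
$$\mathcal E_\nu=\inf_{\widehat\beta}\sup_{\Theta_\nu}\{E(\widehat\beta-\beta)^2\}^{1/2},\qquad
\tau=\sqrt{\frac qn},\qquad \bar\rho=k\sqrt{\frac{\log n}{n}},\qquad \rho=\frac{k}{\sqrt n\,\log^4n}.$$
Constants $c,C>0$ may depend on $a$, $K$ and the fixed integer $m\ge0$ below. Norms are Euclidean or operator norms.

### 2.1. Multistep Correction

Sort the observations by $U$, form disjoint consecutive pairs, and replace each pair by its difference divided by $\sqrt2$. Split the differences into $m+3$ equal batches, discarding any remainder. Denote the batch averages by $\mathbb E_{-1},\mathbb E_0,\ldots,\mathbb E_{m+1}$.

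In $\mathbb E_{-1}(ZZ^T)$, set to zero all entries of modulus at most $\ell_n=C_1\sqrt{\log n/n}$, where $C_1$ is a large constant. Clip the eigenvalues to $[1/2,6]$ and call the result $\widehat\Sigma$. Let $\widehat P$ project onto its $K$ leading eigenvectors.

The initial estimators of $\delta$ and of $\zeta=\gamma+\beta\delta$ are
$$\widehat\delta_0=1_{\{\nu\ge1\}}\widehat P\widehat\Sigma^{-1}\mathbb E_0(ZX),\qquad
\widehat\zeta=1_{\{\nu=2\}}\widehat P\widehat\Sigma^{-1}\mathbb E_0(ZY),$$
each projected onto the ball of radius 4. For $j=1,\ldots,m$, put
$$\widehat\delta_j=\widehat\delta_{j-1}+\widehat\Sigma^{-1}\mathbb E_j\{Z(X-\widehat\delta_{j-1}^TZ)\}. \tag{2}$$
Finally, let $\widehat\beta_m$ be the ratio
$$\frac{\mathbb E_{m+1}\{(X-\widehat\delta_m^TZ)(Y-\widehat\zeta^TZ)\}}{\mathbb E_{m+1}\{(X-\widehat\delta_m^TZ)(X-\widehat\delta_0^TZ)\}}, \tag{3}$$
clipped to $[-1,1]$, or zero if the denominator vanishes. For $m=0$ and $\nu\ge1$, this is a sample splitting form of principal component adjustment.

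### 2.2. Upper and Lower Bounds

Each step of (2) multiplies the bound on the bias by $\bar\rho$ and the bound on the standard deviation by $\tau$.

**Theorem 1.** *Let $\nu\in\{0,1,2\}$. For every fixed $m\ge0$ and all large $n$,*
$$\sup_{\Theta_\nu}\{E(\widehat\beta_m-\beta)^2\}^{1/2}\le C\left(\bar\rho^{\,m+\nu}+n^{-1/2}\tau^m\right). \tag{4}$$

The next theorem shows that no estimator achieves a polynomially better tradeoff. Define
$$J=1+\left\lfloor\max\left\{\frac1a,\frac1{1-2a}\right\}\right\rfloor. \tag{5}$$

**Theorem 2.** *Let $\nu\in\{0,1,2\}$ and $K\ge\nu J$. For every fixed $m\ge0$ and all large $n$,*
$$\mathcal E_\nu\ge c\,n^{-1/2}+c\min\left\{\rho^{m+\nu},\ n^{-1/2}\tau^{m+1}\right\}. \tag{6}$$

*Remark 3.* The bound remains true if all eigenvalues of $\Sigma$ are required to be distinct, as in Section 2.4 of [1].

**Theorem 4.** *Let $\nu\in\{0,1,2\}$, $K\ge\nu J$, and $q=\lfloor n^{1+2t}\rfloor$ with fixed $t\in[0,1/2]$. Up to a power of $\log n$, the error $\mathcal E_\nu$ has order $n^{-\psi_\nu}$, where*
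$$\psi_\nu=\max_{m=0,1,2,\ldots}\min\left\{(m+\nu)\left(\tfrac12-a\right),\ \tfrac12-mt\right\}. \tag{7}$$
*If some integer $m\ge1$ satisfies*
$$(m+\nu-1)\left(\tfrac12-a\right)<\tfrac12-mt<(m+\nu)\left(\tfrac12-a\right),$$
*then $\mathcal E_\nu\asymp n^{-1/2}\tau^m$, with no logarithmic factor.*

*Remark 5.* Suppose that $t>0$. Then $\psi_1<1/2$, so no estimator is uniformly root-$n$ consistent over $\Theta_1$ when $K\ge J$. Over $\Theta_2$, the estimator $\widehat\beta_0$ is root-$n$ consistent for $a<1/4$, whereas $\psi_2<1/2$ for $a>1/4$. For this last impossibility $K\ge8$ suffices, because the classes increase with $k$ and $J=4$ for $1/4<a<3/8$.

## 3. Numerical Illustration

Table 1 evaluates (7) for $q=n^{1.2}$. The entries are exact values of the formula.

**Table 1.** The exponent $\psi_\nu$ for $t=0.1$ and $K\ge\nu J$, with the optimal number of steps in parentheses.

| $a$ | 0.05 | 0.15 | 0.28 | 0.33 | 0.38 | 0.44 |
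|---|---|---|---|---|---|---|
| $\nu=0$ | 0.40 (1) | 0.35 (1) | 0.30 (2) | 0.30 (2) | 0.24 (2) | 0.18 (3) |
| $\nu=1$ | 0.45 (0) | 0.40 (1) | 0.40 (1) | 0.34 (1) | 0.30 (2) | 0.20 (3) |
| $\nu=2$ | 0.50 (0) | 0.50 (0) | 0.44 (0) | 0.40 (1) | 0.36 (1) | 0.24 (2) |

Three features follow from (7).

1. As $a$ grows, the exponent alternates between flat and sloping pieces. Within a flat piece, additional sparsity of $\Sigma$ does not improve the rate.
2. The bound for uncorrected adjustment ($m=0$) has the optimal exponent exactly when $a\le t$ in $\Theta_1$, and exactly when $a\le1/4+t/2$ in $\Theta_2$.
3. In $\Theta_0$, the choice $m=1$ gives the analogue for $\beta$ of the plug-in bound in [5, 6]. Its exponent is optimal exactly when $a\le2t$, that is, when $k\lesssim q/n$.

## 4. Some Remarks

Formula (7) measures the value of knowing that a nuisance vector lies in the leading eigenspace. Each such assumption gains the bias reduction of one correction step without its increase in variance.

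When $q\asymp n$, Theorem 1 gives the root-$n$ rate after finitely many steps. Thus our lower bound does not contradict [1] in the range of dimensions mentioned there. It shows that, over $\Theta_1$ with $K\ge J$, the root-$n$ conclusion cannot be extended to $q=n^{1+2t}$ for any $t>0$.

A logarithmic gap remains on the sloping pieces and at their endpoints. We do not claim that $\nu J$ is the smallest admissible $K$, and the rate may be better for smaller $K$. Our estimator uses $K$, and the best choice of $m$ depends on $a$. Adaptation to these quantities is not studied here.

## Appendix

## A. Conditions and Proofs

### A.1. Regularity Conditions (C1)–(C5)

**(C1)** $U,Z,e,\varepsilon$ are independent, $U\in[0,1]$, and $Z\sim N(0,\Sigma)$. The errors $e,\varepsilon$ are centered normal with variances in $[1/2,2]$.

**(C2)** $|\beta|\le1$, $\|\gamma\|\le2$ and $\|\delta\|\le2$. The functions $f,g$ have Lipschitz constant at most 1.

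**(C3)** The eigenvalues $\lambda_1\ge\cdots\ge\lambda_q$ of $\Sigma$ lie in $[1/2,6]$. Each row of $\Sigma$ has at most $k$ nonzero entries.

**(C4)** $\lambda_K-\lambda_{K+1}\ge1$ and $\delta\in\mathcal U$.

**(C5)** $\gamma\in\mathcal U$.

### A.2. Proof for Theorem 1

Condition on the observed values of $U$. The differenced observations are independent. They follow (1) with $f(U),g(U)$ replaced by constants $f_i,g_i$ satisfying $\sum|f_i|\le1$ and $\sum|g_i|\le1$.

By Bernstein's inequality, all entries of $\mathbb E_{-1}(ZZ^T)-\Sigma$ have modulus at most $\ell_n$ with probability at least $1-1/n$. On this event the error after thresholding has at most $k$ nonzero entries per row, each of modulus at most $2\ell_n$. Clipping at most doubles the operator norm error, so $\|\widehat\Sigma-\Sigma\|\le4k\ell_n$.

Let $P$ project onto $\mathcal U$. Under (C4), the Davis–Kahan theorem [14] gives $\|\widehat P-P\|\le C\|\widehat\Sigma-\Sigma\|$. Given $\widehat\Sigma$, the vector $\widehat P\widehat\Sigma^{-1}\mathbb E_0(ZX)$ then has mean $\delta+O(\bar\rho)$. It lies in a space of dimension $K$, so its fluctuation is $O(\ell_n)$ with probability at least $1-1/n$. The same argument applies to $\zeta$ under (C5).

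Put $\Gamma=I-\widehat\Sigma^{-1}\Sigma$ and $D_j=\delta-\widehat\delta_j$. With probability at least $1-C/n$,
$$\|\Gamma\|\le C\bar\rho,\qquad \|D_0\|\le C\bar\rho\ \text{ if }\nu\ge1,\qquad \|\zeta-\widehat\zeta\|\le C\bar\rho\ \text{ if }\nu=2. \tag{A.1}$$
All three norms are always bounded by a constant.

Now condition also on the first two batches. By (2),
$$D_j=\Gamma D_{j-1}-\widehat\Sigma^{-1}\xi_j,$$
where, given the earlier batches, $\xi_j$ has mean zero and covariance at most $C(1+\|D_{j-1}\|^2)I/n$. Taking traces and using induction gives $E\|D_j\|^2\le C\tau^{2j}$. Hence, for any fixed vector $x$,
$$E\{x^T(D_m-\Gamma^mD_0)\}^2\le C\|x\|^2\tau^{2m}/n. \tag{A.2}$$

Let $\widehat A,\widehat B$ be the numerator and denominator of (3), and let $\sigma^2=\operatorname{Var}(e)$. Given all earlier batches, their means are
$$\beta\sigma^2+(\zeta-\widehat\zeta)^T\Sigma D_m+O(1/n),\qquad \sigma^2+D_0^T\Sigma D_m+O(1/n),$$
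and their variances are at most $C(1+\|D_m\|^2)/n$. By (A.1) and (A.2), unconditionally,
$$E(\widehat A-\beta\sigma^2)^2+E(\widehat B-\sigma^2)^2\le C\left(\bar\rho^{\,2(m+\nu)}+\tau^{2m}/n\right).$$
Considering the cases $|\widehat B-\sigma^2|\le1/4$ and $|\widehat B-\sigma^2|>1/4$ separately gives
$$|\widehat\beta_m-\beta|\le8\left(|\widehat A-\beta\sigma^2|+|\widehat B-\sigma^2|\right).$$
This proves (4). ∎

### A.3. Two Lemmas

The first lemma concerns an auxiliary model without sparsity:
$$Z^{(0)}\sim N(0,\Sigma_V)\text{ in }\mathbb R^d,\qquad W_i=\zeta_i^TZ^{(0)}+e_i,\quad i=1,2. \tag{A.3}$$
Here $(e_1,e_2)$ is centered normal and independent of $Z^{(0)}$, with unit variances and covariance $\epsilon$. We write TV for total variation distance.

**Lemma 6.** *Let $2n\le d\le n^2$ and $\rho_1,\rho_2\in(0,1]$. Suppose that*
$$0<\epsilon_0\le c_*\min\{\rho_1\rho_2\rho^m,\ n^{-1/2}(d/n)^{(m+1)/2}\}, \tag{A.4}$$
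*where $c_*=c_*(m)\le1/4$ is sufficiently small. For each of $\epsilon=\pm\epsilon_0$ there is a prior on $(\Sigma_V,\zeta_1,\zeta_2)$ with the following properties.*

*(i) The two mixture laws of $n$ observations from (A.3) have TV at most $1/4+o(1)$.*

*(ii) With probability tending to one, $\|\zeta_i\|\le3\rho_i/2$, all entries of $\Sigma_V-I$ are $O(\rho\log n/d)$, and all entries of $\Sigma_V\zeta_i$ are $O(\rho_i\sqrt{\log n/d})$.*

*(iii) $\zeta_1^T\zeta_2=O_p(\epsilon_0+d^{-1/2})$.*

*Proof.* Put $r=m+1$, $\theta_l=(l-1)\rho$ and $D=\operatorname{diag}(\theta_1,\ldots,\theta_r)$. Partial fractions in the variable $1/y$ give
$$\phi(y):=\frac{(1-y)^r}{\prod_l(1+\theta_ly)}=1+\sum_{l=1}^r\frac{w_ly}{1+\theta_ly},\qquad
w_l=\frac{(-1-\theta_l)^r}{\prod_{j\ne l}(\theta_j-\theta_l)}. \tag{A.5}$$
For large $n$ we have $|w_l|\le2^r\rho^{-m}$.

Draw $V=(v_1,\ldots,v_r)\in\mathbb R^{d\times r}$ from the density proportional to
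$$\det(I+VDV^T)^{-n/2}\exp\Big(-\frac d2\sum_l\|v_l\|^2\Big).$$
Set $\Sigma_V=(I+VDV^T)^{-1}$ and $\zeta_i=V\mathbf c_i$, where
$$\mathbf c_1=\rho_1r^{-1/2}(1,\ldots,1)^T,\qquad \mathbf c_2=\epsilon\rho_1^{-1}r^{1/2}(w_1,\ldots,w_r)^T.$$
By (A.4), $\|\mathbf c_i\|\le\rho_i$.

Let $\mathbf Z$ be the $n\times d$ matrix of observations of $Z^{(0)}$. Its law does not depend on the sign of $\epsilon$. The determinant in the prior cancels the one in the likelihood. Thus, given $\mathbf Z$, the columns of $V$ are independent and
$$v_l\mid\mathbf Z\sim N\big(0,(dI+\theta_l\mathbf Z^T\mathbf Z)^{-1}\big). \tag{A.6}$$

These covariance matrices are at most $I/d$. With probability tending to one, therefore,
$$\|\zeta_i\|\le3\rho_i/2,\qquad \|V\|^2\le2r,\qquad \max_{j,l}|V_{jl}|\le2\sqrt{\log d/d}.$$
Part (ii) follows from the identities
$$\Sigma_VV=V(I+DV^TV)^{-1},\qquad I-\Sigma_V=V(I+DV^TV)^{-1}DV^T.$$

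Let $y_1,\ldots,y_n$ be the eigenvalues of $\mathbf Z\mathbf Z^T/d$. The singular values of an $n\times d$ standard normal matrix lie within $\sqrt n+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$ [15]. In the semidefinite order, $\Sigma_V$ lies between a projection of rank $d-r$ and $I$. So, with probability tending to one, the singular values of $\mathbf Z$ lie within $3\sqrt n$ of $\sqrt d$, and
$$\max_j|1-y_j|\le15\sqrt{n/d}. \tag{A.7}$$

Given $\mathbf Z$, express the two response vectors in an orthonormal eigenbasis of $\mathbf Z\mathbf Z^T$. By (A.6), this yields $n$ independent centered normal pairs. By (A.5), the covariance matrix $\Lambda_j$ of the $j$th pair has off-diagonal entry $\epsilon\phi(y_j)$. Its diagonal does not depend on the sign of $\epsilon$. It dominates the covariance matrix of $(e_1,e_2)$, so $\det\Lambda_j\ge1/2$.

On (A.7), the conditional Kullback–Leibler divergence between the two signs is
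$$\sum_j\frac{2\epsilon_0^2\phi(y_j)^2}{\det\Lambda_j}\le4n\epsilon_0^2(225n/d)^r\le\frac18.$$
Pinsker's inequality gives (i).

Finally, put $y_j=0$ for $n<j\le d$. Equations (A.5) and (A.6) give
$$E(\zeta_1^T\zeta_2\mid\mathbf Z)=\frac\epsilon d\sum_{j=1}^d\frac{\phi(y_j)-1}{y_j},\qquad
\operatorname{Var}(\zeta_1^T\zeta_2\mid\mathbf Z)\le\frac2d,$$
where the quotient at zero means $\phi'(0)$. The product form of $\phi$ shows that $|\phi'|\le C$ on $[0,16]$. This proves (iii). ∎

For the second lemma, let $(W,Z)$ be a centered normal vector with covariance matrix $\mathcal C\succeq c_0I$. For symmetric $\Delta$, let $Q_\Delta$ be the law of $n$ observations after $\Delta$ is added to the block $\operatorname{Cov}(Z)$. If the resulting matrix is not positive definite, let $Q_\Delta$ be any fixed law.

**Lemma 7.** *Fix $c_0,C_0>0$. Let $\mathcal A$ be a set of $d'$ coordinates of $Z$, where $n\le d'\le n^2$. Let $F$ be symmetric and supported on $\mathcal A\times\mathcal A$, with $|F_{ij}|\le C_0\rho\log n/d'$. There are a number $\eta=O(\sqrt{k/n})$ and random symmetric matrices $N,N'$ supported on $\mathcal A\times\mathcal A$ such that, uniformly in $\mathcal C$ and $F$:*

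*(i) With probability tending to one, $\|N\|\le\eta$, $\|N'\|\le\eta$, and each row of $F+N'$ has at most $k/2$ nonzero off-diagonal entries.*

*(ii) $E(x^TN'y)^2\le\eta^2\|x\|^2\|y\|^2/d'$ for all fixed $x,y$.*

*(iii) $\operatorname{TV}(EQ_{\eta I+N},\,EQ_{\eta I+N'})\to0$.*

*Neither $\eta$ nor the law of $N$ depends on $\mathcal C$ or $F$.*

*Proof.* Set
$$L=\lceil5\log n\rceil,\qquad p=\frac{k}{4d'},\qquad h=\frac{16C_0L^2}{\sqrt n\log^3n},\qquad \eta=4h\sqrt{k\log n}.$$
Then $nh^2\to0$ and $|F_{ij}|\le ph/(4L^2)$. Both matrices will have zero diagonal and independent entries above the diagonal.

Let $\omega$ be the arcsine law on $[-h,h]$. For $i<j$ in $\mathcal A$, let $N_{ij}$ be zero with probability $1-p$ and be drawn from $\omega$ otherwise. With $T_l$ the Chebyshev polynomials, define
$$H_x(s)=2\sum_{l=1}^L\{T_l(0)-T_l(-x/h)\}\,T_l(s/h),\qquad x=F_{ij}.$$
By orthogonality, $\int RH_x\,d\omega=R(0)-R(-x)$ for every polynomial $R$ of degree at most $L$. Since $|T_l(0)-T_l(y)|\le\pi l|y|/2$ for $|y|\le1$, we also have $|H_x|\le4L^2|x|/h\le p$ on $[-h,h]$.

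Give $N'_{ij}$ an atom of mass $1-p$ at $-x$ and the continuous part $\{p+(1-p)H_x\}\,d\omega$. This is a probability law on $[-h,h]$, and its first $L$ moments equal those of $N_{ij}$.

Now $F_{ij}+N'_{ij}=0$ with probability $1-p$. By Chernoff's bound, the row sparsity in (i) fails with probability at most $d'e^{-k/12}$. The entries of $N'$ are centered with variance at most $ph^2$, which gives (ii).

Call $N^*$ a hybrid if each of its entries is taken, in a prescribed pattern, from $N$, from $N'$, or is zero. For independent centered symmetric summands of norm at most $h$ and total matrix variance at most $v$, the matrix Bernstein inequality [16] bounds the probability that the sum has norm above $\eta$ by $2d'\exp\{-\eta^2/(2v+2h\eta/3)\}$. Here $v\le kh^2/4$. So for every hybrid and large $n$,
$$\Pr(\|N^*\|>\eta)\le n^{-8}. \tag{A.8}$$
This completes (i).

To prove (iii), replace the entries of $N$ by those of $N'$ one at a time. At the step for $(i,j)$, condition on all other entries, and let $N^*$ be the hybrid with this entry set to zero. Suppose that $\|N^*\|\le\eta$. The covariance matrix $\mathcal C_*$ underlying $Q_{\eta I+N^*}$ is then at least $c_0I$.

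Let $\mathcal L_s$ be the likelihood ratio obtained by setting the entry to $s$. Let $B_*=\mathcal C_*^{-1/2}(E_{ij}+E_{ji})\mathcal C_*^{-1/2}$, where $E_{ij}$ is a matrix unit. Gaussian integration gives, for $|s|,|s'|\le h$,
$$E_*(\mathcal L_s\mathcal L_{s'})=\det(I-ss'B_*^2)^{-n/2}=\sum_{l\ge0}A_l(ss')^l.$$
Since $B_*$ has rank two and norm at most $1/c_0$,
$$0\le A_l\le\binom{n+l-1}{l}c_0^{-2l}\le(n/c_0^2)^l.$$
The squared $L^2$ distance between the two mixed likelihood ratios is therefore
$$\sum_{l>L}A_l\{EN_{ij}^l-E(N'_{ij})^l\}^2\le4\sum_{l>L}(nh^2/c_0^2)^l\le e^{-2L}$$
for large $n$. By (A.8), each replacement costs at most $e^{-L}+n^{-8}$ in TV. There are at most $n^4$ replacements, so the total cost tends to zero. ∎

### A.4. Proof for Theorem 2

Take $f=g=0$ and $U$ uniform throughout. The bound $\mathcal E_\nu\ge cn^{-1/2}$ follows by comparing $\beta=\pm n^{-1/2}/4$, with $\gamma=\delta=0$, unit error variances and a fixed admissible diagonal $\Sigma$.

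Put $d=\lfloor q/(\nu J+2)\rfloor$. Let $\rho_i=\rho$ for $i\le\nu$ and $\rho_i=1$ otherwise, so that $\rho_1\rho_2=\rho^\nu$. Let $\epsilon_0$ equal the right side of (A.4). It suffices to show that $\mathcal E_\nu\ge c\epsilon_0$. By the parametric bound, we may assume that
$$d\ge2n,\qquad \epsilon_0\ge n^{-1/2}. \tag{A.9}$$
Draw model (A.3) from either prior of Lemma 6, and work on the event in part (ii) of that lemma.

**Step 1: attaching the chains.** Let $u=d^{-1/2}(1,\ldots,1)^T$. There is a positive semidefinite $d\times d$ matrix $G$ with at most $k/9$ nonzero entries per row such that
$$Gu=u,\qquad \|G-uu^T\|\le Ck^{-1/2}\log n. \tag{A.10}$$
This is the random Cayley graph construction of Alon and Roichman [17]. Let $G_0$ be the average of $\lfloor\sqrt k/3\rfloor$ independent uniform cyclic shift matrices, and put $G=G_0G_0^T$. Each nontrivial eigenvalue of $G$ is the squared modulus of an average of independent centered variables of modulus one. Hoeffding's inequality and a union bound give (A.10) with positive probability. Fix such a $G$.

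Let $M$ be the $J\times J$ tridiagonal matrix with diagonal entries 3 and adjacent entries $1/2$. Its spectrum lies in $(2,4)$. With $\iota_1,\ldots,\iota_J$ the coordinate vectors, put
$$\alpha=\frac{M^{J-1}\iota_J}{\|M^{J-1}\iota_J\|},\qquad \kappa=(I+M)^{-1}\alpha,\qquad u_1=\iota_1\otimes u.$$
The first coordinate $\kappa_1$ is a nonzero constant. Indeed, $\iota_1^TM^j\iota_J=0$ for $j\le J-2$, so polynomial division gives
$$\iota_1^T(I+M)^{-1}M^{J-1}\iota_J=(-1)^{J-1}\iota_1^T(I+M)^{-1}\iota_J=\frac{2^{1-J}}{\det(I+M)}.$$

For each $i\le\nu$ and each observation, generate independent variables
$$\Xi_i\sim N(0,M\otimes G),\qquad \Xi_i'\sim N(0,I-u_1u_1^T),\qquad \xi_i\sim N(0,1),$$
and set
$$Z^{(i)}=u_1W_i+\Xi_i+\Xi_i'\in\mathbb R^{Jd},\qquad
\widetilde W_i=(M^{-1}\alpha\otimes u)^T\Xi_i+\xi_i.$$
For $i>\nu$, put $\widetilde W_i=W_i$.

Form $Z\in\mathbb R^q$ from $Z^{(0)},\ldots,Z^{(\nu)}$ and further independent normal coordinates. If $\nu\ge1$, give $K-\nu J$ of these further coordinates variance 4. Give the others variance 1. This operation uses no unknown parameter, and
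$$\operatorname{Cov}(Z)=I+\Sigma_0+F. \tag{A.11}$$
Here $\Sigma_0$ is known and block diagonal. It equals $M\otimes G$ on each attached block, 3 on the coordinates of variance 4, and zero elsewhere.

The matrix $F$ is supported on $\mathcal A\times\mathcal A$, where $\mathcal A$ consists of the coordinates of $Z^{(0)}$ and the first $d$ coordinates of each attached block. Up to transposition, its blocks are
$$\Sigma_V-I,\qquad u(\Sigma_V\zeta_i)^T,\qquad \{\operatorname{Cov}(W_i,W_j)-1_{\{i=j\}}\}uu^T\qquad(i,j\le\nu).$$
By Lemma 6(ii), all entries of $F$ are $O(\rho\log n/d)$. In particular, $\|F\|=O(\rho\log n)$.

We next write $\widetilde W_i=b_i^TZ+R_i$. For $i>\nu$, take $b_i=\zeta_i$, extended by zeros, and $R_i=e_i$. For $i\le\nu$, take
$$b_i^TZ=(\kappa\otimes u)^TZ^{(i)}-\kappa_1\zeta_i^TZ^{(0)},\qquad
R_i=\widetilde W_i-(\kappa\otimes u)^T(u_1e_i+\Xi_i+\Xi_i').$$
The last vector in parentheses has covariance matrix $I+M\otimes G$, and its covariance with $\widetilde W_i$ is $\alpha\otimes u$. It is therefore uncorrelated with $R_i$, and
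$$\operatorname{Var}(R_i)=1+\alpha^T\{M^{-1}-(I+M)^{-1}\}\alpha\in[1,7/6].$$
Both residuals are independent of $Z^{(0)}$. Each is correlated with the variables of the other index only through $\operatorname{Cov}(e_1,e_2)$. Consequently,
$$\operatorname{Cov}(R_1,R_2)=(-\kappa_1)^\nu\epsilon,\qquad
\|\operatorname{Cov}(Z,R_i)\|\le\nu\epsilon_0=o(1),\qquad
b_1^Tb_2=(-\kappa_1)^\nu\zeta_1^T\zeta_2. \tag{A.12}$$
Since the $b_i$ are bounded, these facts also bound the joint covariance matrix of $(\widetilde W_1,\widetilde W_2,Z)$ below by a constant multiple of $I$.

**Step 2: making the covariance sparse.** Apply Lemma 7 conditionally on $V$, and work on its event (i). Put $\Delta=\eta I+N'$, so that $0\preceq\Delta\preceq2\eta I$. The law $Q_\Delta$ results from replacing $Z$ by $Z'=Z+\Upsilon$, with independent $\Upsilon\sim N(0,\Delta)$. The new covariance matrix is
$$\Sigma'=(1+\eta)I+B,\qquad B=\Sigma_0+F+N'.$$
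It has at most $k/3+k/2+1\le k$ nonzero entries per row.

Put $\varrho=C(\rho+k^{-1/2})\log n$. If $\nu=0$, then $\|B\|\le\varrho$. If $\nu\ge1$, then (A.10) and Weyl's inequality show that $B$ has $K$ eigenvalues in $[2-\varrho,4+\varrho]$ and all others in $[-\varrho,\varrho]$. Thus (C3) holds, as does the gap in (C4) when it is required.

Let $S$ be the conditional covariance matrix of $(\widetilde W_1,\widetilde W_2)$ given $Z'$. We have
$$\widetilde W_i=b_i^TZ'+(R_i-b_i^T\Upsilon),$$
and the covariance of the last term with $Z'$ has norm $O(\nu\epsilon_0+\eta)$. Hence the regression vector of $\widetilde W_i$ on $Z'$ is $b_i+o(1)$. Moreover, $S_{ii}=\operatorname{Var}(R_i)+o(1)$ and
$$S_{12}=(-\kappa_1)^\nu\epsilon+\eta\,b_1^Tb_2+b_1^TN'b_2+O(\nu\epsilon_0^2+\eta^2).$$

The second and third terms are $o_p(\epsilon_0)$, by (A.9), (A.12), Lemma 6(iii) and Lemma 7(ii). The remainder is $o(\epsilon_0)$, because $\nu\epsilon_0\to0$ and $\eta^2=O(k/n)=o(n^{-1/2})$. Therefore
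$$\frac{S_{12}}{S_{11}}=\chi\epsilon+o_p(\epsilon_0),\qquad \chi=\frac{(-\kappa_1)^\nu}{\operatorname{Var}(R_1)}, \tag{A.13}$$
where $\chi$ is a constant with $0<|\chi|\le1$.

**Step 3: entering the leading eigenspace.** For $i\le\nu$, let $x_i$ equal $\alpha\otimes u$ on the $i$th attached block and zero elsewhere. For $i>\nu$, let $x_i=0$. Define
$$X=\widetilde W_1-\frac{x_1^TZ'}{1+\eta},\qquad Y=\widetilde W_2-\frac{x_2^TZ'}{1+\eta}. \tag{A.14}$$
This known transformation leaves $S$ unchanged. Let $\bar b_1,\bar b_2$ be the regression vectors of $X,Y$ on $Z'$. Then $\bar b_i=b_i-x_i+o(1)$. Since $\|\kappa-\alpha\|\le1$, both have norm at most $3/2+o(1)$.

Fix $i\le\nu$. Since $\operatorname{Cov}(Z',\widetilde W_i)=x_i$,
$$\bar b_i=-(1+\eta)^{-1}(\Sigma')^{-1}Bx_i.$$
Let $z_i$ equal $(\iota_J\otimes u)/\|M^{J-1}\iota_J\|$ on the $i$th attached block and zero elsewhere, so that $\|z_i\|\le1$. For $j\le J-2$, the vector $\Sigma_0^jz_i$ vanishes on $\mathcal A$, because $M$ is tridiagonal. It is therefore annihilated by $F+N'$. Induction gives $B^{J-1}z_i=\Sigma_0^{J-1}z_i=x_i$, and hence
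$$\bar b_i=-(1+\eta)^{-1}(\Sigma')^{-1}B^Jz_i.$$
Let $P'$ project onto the $K$ leading eigenvectors of $\Sigma'$. By the eigenvalue bounds of Step 2 and the choice of $J$ in (5),
$$\|(I-P')\bar b_i\|\le C\varrho^J=o(n^{-1/2}). \tag{A.15}$$

For each $i\le\nu$, replace $\bar b_i$ by $P'\bar b_i$, keeping $\Sigma'$ and $S$ fixed. By (A.15), the Kullback–Leibler divergence between the old and new laws of the sample is $O(n\varrho^{2J})=o(1)$.

The new law has the form (1), with
$$\beta=\frac{S_{12}}{S_{11}},\quad \delta=\bar b_1,\quad \gamma=\bar b_2-\beta\bar b_1,\quad
\operatorname{Var}(e)=S_{11},\quad \operatorname{Var}(\varepsilon)=S_{22}-\frac{S_{12}^2}{S_{11}}.$$
Since $\epsilon_0\le1/4$, the preceding bounds show that it belongs to $\Theta_\nu$ with probability tending to one. On the exceptional event, substitute any fixed member of $\Theta_\nu$. We now have two priors on $\Theta_\nu$, one for each sign of $\epsilon$.

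**Step 4: comparing the priors.** Consider the following operation on a sample from (A.3). Perform Step 1. Draw $N$ once and, if $\|N\|\le\eta$, add independent $N(0,\eta I+N)$ vectors to the observations of $Z$. Then apply (A.14).

This operation depends on neither $V$ nor the sign of $\epsilon$, so it cannot increase the TV bound in Lemma 6(i). By Lemma 7 and Step 3, its output under each sign is within $o(1)$ in TV of the mixture under the corresponding prior on $\Theta_\nu$. Those two mixtures therefore have TV at most $1/4+o(1)$.

By (A.13), with probability tending to one, $\beta\ge|\chi|\epsilon_0/2$ under one prior and $\beta\le-|\chi|\epsilon_0/2$ under the other. Using the sign of an estimator as a test gives
$$\inf_{\widehat\beta}\sup_{\Theta_\nu}\Pr\left(|\widehat\beta-\beta|\ge|\chi|\epsilon_0/2\right)\ge\frac38-o(1).$$
Thus $\mathcal E_\nu\ge c\epsilon_0$, which proves (6).

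For Remark 3, perturb the diagonal of $\Sigma'$ before projecting in Step 3. The discriminant of its characteristic polynomial is a nonzero polynomial in the diagonal entries, so an arbitrarily small perturbation makes the spectrum simple. Sparsity is preserved, and the other bounds persist by continuity and the spectral gap. ∎

### A.5. Proof for Theorem 4

Let $m$ be the smallest nonnegative integer with
$$(m+\nu)(1/2-a)\ge1/2-(m+1)t.$$
Theorem 2 at $m$ gives $\mathcal E_\nu\ge c\rho^{m+\nu}$. If $m\ge1$, minimality of $m$ and Theorem 2 at $m-1$ give $\mathcal E_\nu\ge cn^{-1/2}\tau^m$. For $m=0$ this is the parametric bound. Together with Theorem 1,
$$c\left(\rho^{m+\nu}+n^{-1/2}\tau^m\right)\le\mathcal E_\nu\le C\left(\bar\rho^{\,m+\nu}+n^{-1/2}\tau^m\right).$$
The two sides differ by at most a power of $\log n$. Since Theorem 1 holds for every number of steps, this $m$ attains the maximum in (7).

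For an $m$ satisfying the strict inequalities in the last assertion, Theorem 1 at $m$ and Theorem 2 at $m-1$ both give the order $n^{-1/2}\tau^m$. ∎
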